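# A Short Proof of the Regret Bounds for Randomized Kriging Believer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study parallel Bayesian optimization, in which a new input must be chosen while earlier evaluations are still running. Sugiura, Takeuchi, and Takeno (2026) introduced randomized kriging believer for this problem and bounded its Bayesian cumulative and simple regret. However, their cumulative bounds rest on a second-moment estimate for a standardized Gaussian maximum and, on continuous domains, on a Lipschitz theorem for the posterior standard deviation. We give a short, self-contained proof of all three of their theorems that needs neither. The proof moves each input to the point of its grid cell where an optimistic index is smallest and then applies Jensen's inequality. Finite and continuous domains are handled by one inequality, with slightly better constants.

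## 1 Introduction

Bayesian optimization (BO) searches for the maximum of a costly function by choosing inputs from a posterior model, usually a Gaussian process (GP). In parallel BO (PBO), $Q$ workers evaluate the function at once, so up to $Q-1$ observations are missing whenever an input is chosen.

Kriging believer (Ginsbourger et al., 2010) fills in the missing observations with posterior means and runs a sequential BO algorithm on the completed data. Randomized kriging believer (RKB), due to Sugiura et al. (2026), uses one posterior predictive sample instead. Their main results bound its Bayesian cumulative regret (BCR) on finite and continuous domains and its Bayesian simple regret (BSR). The proofs use eleven lemmas, four of them quoted from other papers. Most of the effort goes into bounding the cost of the missing observations.

This paper bounds that cost in a few lines. It makes two contributions:

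1. We prove the three regret bounds from three short lemmas, all proved here. The main simplification is a rounding rule under which the posterior mean and variance incur no discretization error (Lemma B.1).
2. The same proof slightly strengthens both BCR bounds. On continuous domains, it also removes an additive term and the restriction to linear, Gaussian, and Matérn kernels.

### 1.1 Related work

**Regret analysis for PBO.** Guarantees for other PBO methods appear in Desautels et al. (2014), Kandasamy et al. (2018), and Nava et al. (2022). Takeno and Iwazaki (2026) obtain an additive dependence on $Q$ for batched Thompson sampling (TS) in the frequentist setting. To our knowledge, the only earlier proof for RKB is that of Sugiura et al. (2026). We keep their observation that the completed and true data have the same law, and the resulting split of the regret. We also keep their grouping of evaluations by worker, which they adapted from Vakili et al. (2021).

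**Probability matching.** Transferring an optimistic index between two identically distributed inputs is the method of Russo and Van Roy (2014). Matching a target other than the maximizer underlies satisficing TS (Russo et al., 2017). The mean-plus-variance index and its exponential-moment bound are known for finite action sets (O'Donoghue, 2021). Related inequalities appear in Russo and Zou (2020), O'Donoghue and Lattimore (2021), and Menet et al. (2025). Thus the finite case of Lemma B.1 applies a known technique to RKB.

**Discretization.** Takeno et al. (2024) and Sugiura et al. (2026) round to fixed nets and control the posterior standard deviation by a Lipschitz theorem of Kusakawa et al. (2022). More general forms of that theorem are now available (Flynn et al., 2026; Takeno, 2026), whereas our proof removes the step. History-dependent representatives of cells were used by Dong and Van Roy (2018) in an information-theoretic analysis of TS. We have not seen the choice made here, the minimizer of the index in each cell, used for this purpose.

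## 2 Preliminaries

We work in the setting of Sugiura et al. (2026).

### 2.1 Problem statement

The goal is to maximize $f:\mathcal X\to\mathbb R$, whose maximum is $f^*$. At iteration $t$, an input $x_t$ is sent for evaluation, and its value $y_t$ may arrive later. Write $[t]=\{1,\dots,t\}$, $\mathcal D_S=((x_i,y_i))_{i\in S}$, and $\mathcal D_t=\mathcal D_{[t]}$.

Let $\mathcal N_{t-1}\subset[t-1]$ index the values received before $x_t$ is chosen. The other indices in $[t-1]$ are *pending*. The sets $\mathcal N_t$ increase with $t$, and at most $Q-1$ indices are pending at any iteration. These sets may depend on past inputs, received values, and independent randomness.

### 2.2 Gaussian process regression

**Assumption 2.1.** The domain satisfies $\mathcal X\subset[0,r]^d$, and $f\sim\mathcal{GP}(0,k)$ with $k(x,x)\le1$. Observations are $y_t=f(x_t)+\varepsilon_t$, with independent centered Gaussian noise of variance $\sigma_{\rm noise}^2>0$.

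The domain is either finite or satisfies the next assumption.

**Assumption 2.2.** The set $\mathcal X$ is compact and convex, the sample paths are differentiable, and there are $a,b>0$ such that
$$
\Pr\Big(\sup_{x\in\mathcal X}|\partial_jf(x)|>w\Big)\le ae^{-w^2/b^2}\qquad(w\ge0,\ j\in[d]).
$$

In this case put $L_0=b\big(\sqrt{\log(ad)}+\sqrt\pi/2\big)$. As in the original statement, it is understood that $ad\ge1$.

Let $\mu(x;\mathcal D)$ and $\sigma^2(x;\mathcal D)$ be the GP posterior mean and variance. The variance depends only on the inputs in $\mathcal D$ and does not increase when data are added. We abbreviate
$$
\mu_t=\mu(\cdot\,;\mathcal D_{\mathcal N_{t-1}}),\qquad \sigma_t^2=\sigma^2(\cdot\,;\mathcal D_{\mathcal N_{t-1}}).
$$

The history $H_t$ consists of $x_1,\dots,x_{t-1}$, the sets $\mathcal N_0,\dots,\mathcal N_{t-1}$, and the received values. Inputs and arrival times depend on $f$ and the noise only through received values, so Bayes' rule takes its usual form. Given $H_t$, the function $f$ is a GP with mean $\mu_t$ and variance $\sigma_t^2$, and the pending noise variables keep their prior law and are independent of $f$. Likewise, the mean of $f$ given $\mathcal D_T$ is $\mu(\cdot\,;\mathcal D_T)$.

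### 2.3 Bayesian regret and maximum information gain

With $\hat x_T$ a maximizer of $\mu(\cdot\,;\mathcal D_T)$, set
$$
{\rm BCR}_T=\sum_{t=1}^T\mathbb E[f^*-f(x_t)],\qquad {\rm BSR}_T=\mathbb E[f^*-f(\hat x_T)].
$$
The maximum information gain (Srinivas et al., 2010) is
$$
\gamma_T=\sup_{x_1,\dots,x_T\in\mathcal X}\tfrac12\log\det\big(I+\sigma_{\rm noise}^{-2}K_T\big),\qquad K_T=(k(x_i,x_j))_{i,j\le T},
$$
with $\gamma_0=0$. Throughout, $\bar\gamma$ is a concave function on $[0,\infty)$ with $\bar\gamma_m\ge\gamma_m$ for all integers $m\ge0$, and $C_1=2/\log(1+\sigma_{\rm noise}^{-2})$.

## 3 Randomized kriging believer

Fix a sequential BO algorithm $\mathcal A$, possibly randomized. At iteration $t$, RKB performs these steps with fresh randomness:

1. Draw $g_t$ from the posterior of $f$ given $\mathcal D_{\mathcal N_{t-1}}$.
2. Form $\mathcal D^{\rm RKB}_{t-1}$ from $\mathcal D_{t-1}$ by replacing each pending $y_i$ with $g_t(x_i)$ plus an independent copy of the noise.
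3. Query $x_t=\mathcal A(\mathcal D^{\rm RKB}_{t-1})$.

For the analysis, let
$$
z_t=\mathcal A(\mathcal D_{t-1})
$$
be the input that $\mathcal A$, run with independent randomness, would choose if it saw the true pending values. This input is never queried.

By construction, $\mathcal D^{\rm RKB}_{t-1}$ and $\mathcal D_{t-1}$ have the same law given $H_t$, and hence so do $x_t$ and $z_t$. Moreover, $x_t$ is independent of $f$ given $H_t$. Therefore
$$
\mathbb E[\varphi(z_t)]=\mathbb E[\varphi(x_t)],\qquad \mathbb E[f(x_t)]=\mathbb E[\mu_t(x_t)], \tag{1}
$$
for every function $\varphi$ determined by $H_t$ for which the expectations exist. This is all we use about the RKB rule.

## 4 Regret analysis

### 4.1 Theoretical conditions for base BO algorithms

The hypothesis on $\mathcal A$ is that of Sugiura et al. (2026).

**Condition 1.** For each $t$ there are constants $\zeta_t,\xi_t$ with the following property. For any data $\mathcal D_{t-1}$ and $z_t=\mathcal A(\mathcal D_{t-1})$, there are possibly random $u_t,v_t$ such that
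$$
\mathbb E[f^*-f(z_t)\mid\mathcal D_{t-1}]\le\mathbb E[u_t\,\sigma(z_t;\mathcal D_{t-1})+v_t\mid\mathcal D_{t-1}],\qquad \mathbb E[u_t^2]\le\zeta_t,\quad\mathbb E[v_t]\le\xi_t.
$$

We need these inequalities only on average over the true data of the run. Define
$$
B_T=\sqrt{C_1\gamma_T\sum_{t=1}^T\zeta_t}+\sum_{t=1}^T\xi_t.
$$
The original condition also requires $\sum_{t\le T}\zeta_t=\tilde O(T)$ and $\sum_{t\le T}\xi_t=O(1)$. This gives $B_T=\tilde O(\sqrt{T\gamma_T})$ and plays no other role.

### 4.2 Regret bounds

In all three theorems, the inputs are chosen by RKB, Assumption 2.1 and Condition 1 hold, and $T\ge1$ is arbitrary.

**Theorem 1 (BCR bound for finite input domains).** *If $\mathcal X$ is finite, then*
$$
{\rm BCR}_T\le B_T+\sqrt{2C_1QT\bar\gamma_{T/Q}\log|\mathcal X|}.
$$

**Theorem 2 (BCR bound for continuous input domains).** *Under Assumption 2.2,*
$$
{\rm BCR}_T\le B_T+1+\sqrt{2C_1QT\bar\gamma_{T/Q}\,d\log\lceil drL_0T\rceil}.
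$$

Appendix B proves both. The corresponding bounds of Sugiura et al. (2026) are
$$
B_T+\sqrt{C_1C_2QT\bar\gamma_{T/Q}}\qquad\text{and}\qquad B_T+\frac{\pi^2}3+\frac{\pi^2}6\sqrt{s_T}+\sqrt{C_1Qs_TT\bar\gamma_{T/Q}}.
$$
Here $C_2=2+2\log(|\mathcal X|/2)$, $s_T=2+2d\log\lceil drLT^2\rceil-2\log2$, and $L=\max\{L_\sigma,L_0\}$ for a kernel-dependent constant $L_\sigma$. Since $2>2\log2$, we have $2\log|\mathcal X|<C_2$ and $2d\log\lceil drL_0T\rceil<s_T$. Theorems 1 and 2 therefore imply the original statements for every $T$ and $Q$.

The proof starts from
$$
{\rm BCR}_T=\sum_{t=1}^T\mathbb E[f^*-f(z_t)]+\sum_{t=1}^T\mathbb E[f(z_t)-f(x_t)]. \tag{2}
$$
Condition 1 bounds the first sum by $B_T$. For the second, we compare $f$ with the index $U_t=\mu_t+\frac\lambda2\sigma_t^2$. Divide the domain into cells, and move $z_t$ to the point of its cell where $U_t$ is smallest. We want an upper bound on $f-U_t$, so lowering $U_t$ costs nothing, however irregular $U_t$ may be. Only the change in $f$ must be paid for.

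**Theorem 3 (BSR bound).** *If $\mathcal X$ is finite or Assumption 2.2 holds, then ${\rm BSR}_T\le B_T/T$.*

This is the original BSR bound. Appendix C obtains it by comparing $\hat x_T$ directly with each $z_t$.

The table lists the steps that have changed. Lemma numbers in the middle column refer to the original paper.

| Step | Sugiura et al. (2026) | This paper |
|---|---|---|
| Gaussian estimate | Tail bound, union bound, and quantile integration for a standardized maximum (Lemmas E.4, E.2, B.3) | Jensen's inequality |
| Regularity of the posterior | Lipschitz theorem for three kernel families (Lemmas E.5, C.2) | Not needed |
| Discretization | A net for each $t$, with errors for $g_t$, $f$, and $\sigma_t$ | One grid, with an error for $f$ |
| Finite and continuous domains | Two computations | Two instances of (4) |
| BSR | Monotonicity in $T$, then a comparison at time $t$ | One comparison |

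## 5 Conclusion

The regret bounds for RKB follow from the identities (1), the standard sum of posterior variances, and one exponential-moment bound. Choosing cell representatives after seeing the history lets the same argument cover continuous domains. We have not changed the dependence on $Q$. A natural next step is to combine this argument with the variance estimates of Takeno and Iwazaki (2026).

## A Regret bound derived from Condition 1

The two variance bounds below are known (Srinivas et al., 2010; Vakili et al., 2021; Sugiura et al., 2026). We prove them to keep the argument self-contained.

**Lemma A.1.** *For every input sequence, with at most $Q-1$ indices pending at each iteration,*
$$
\sum_{t=1}^T\sigma^2(x_t;\mathcal D_{t-1})\le C_1\gamma_T,\qquad \sum_{t=1}^T\sigma_t^2(x_t)\le C_1Q\bar\gamma_{T/Q}.
$$

**Proof.** Put $w_t=\sigma^2(x_t;\mathcal D_{t-1})\in[0,1]$. Concavity of the logarithm and successive Schur complements give
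$$
\log(1+\sigma_{\rm noise}^{-2})\sum_{t=1}^Tw_t\le\sum_{t=1}^T\log(1+\sigma_{\rm noise}^{-2}w_t)=\log\det(I+\sigma_{\rm noise}^{-2}K_T)\le2\gamma_T,
$$
which is the first bound.

For the second, give each $t\in[T]$ in turn one of $Q$ colors, avoiding the colors of its at most $Q-1$ pending indices. Every earlier index of the same color then lies in $\mathcal N_{t-1}$. For each color class $S$, the first bound applied to the subsequence $(x_t)_{t\in S}$ yields
$$
\sum_{t\in S}\sigma_t^2(x_t)\le\sum_{t\in S}\sigma^2(x_t;\mathcal D_{S\cap[t-1]})\le C_1\bar\gamma_{|S|}.
$$
Sum over the $Q$ classes and use the concavity of $\bar\gamma$. ∎

**Lemma A.2.** *Under Condition 1, $\sum_{t=1}^T\mathbb E[f^*-f(z_t)]\le B_T$.*

**Proof.** By Condition 1 and the Cauchy–Schwarz inequality, the sum is at most
$$
\sqrt{\sum_{t=1}^T\zeta_t}\ \sqrt{\sum_{t=1}^T\mathbb E[\sigma^2(z_t;\mathcal D_{t-1})]}+\sum_{t=1}^T\xi_t.
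$$
The function $\sigma^2(\cdot\,;\mathcal D_{t-1})$ depends only on $x_1,\dots,x_{t-1}$, so it is determined by $H_t$. By (1) we may replace $z_t$ with $x_t$, and Lemma A.1 finishes the proof. ∎

## B Proof of Theorems 1 and 2

Cover $\mathcal X$ by fixed nonempty subsets $P_1,\dots,P_n$, and put
$$
\Delta=\max_{j\le n}\ \sup_{x,x'\in P_j}|f(x)-f(x')|.
$$

**Lemma B.1.** *For every $t$ and every $\lambda>0$,*
$$
\mathbb E[f(z_t)-f(x_t)]\le\mathbb E[\Delta]+\frac{\log n}\lambda+\frac\lambda2\,\mathbb E[\sigma_t^2(x_t)].
$$

**Proof.** Condition on $H_t$. Then $U_t=\mu_t+\frac\lambda2\sigma_t^2$ is a fixed function, and it is bounded because $|k|\le1$. Given $\epsilon>0$, choose $c_j\in P_j$ with $U_t(c_j)\le\inf_{P_j}U_t+\epsilon$, and set $Y_j=f(c_j)-U_t(c_j)$.

If $z_t\in P_j$, then $f(z_t)\le f(c_j)+\Delta$ and $U_t(z_t)\ge U_t(c_j)-\epsilon$. Hence
$$
f(z_t)-U_t(z_t)\le\Delta+\epsilon+\max_jY_j. \tag{3}
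$$
Each $f(c_j)$ is conditionally Gaussian with mean $\mu_t(c_j)$ and variance $\sigma_t^2(c_j)$, so $\mathbb E[e^{\lambda Y_j}\mid H_t]=1$. By Jensen's inequality,
$$
\mathbb E\Big[\max_jY_j\Bigm| H_t\Big]\le\frac1\lambda\log\sum_{j=1}^n\mathbb E[e^{\lambda Y_j}\mid H_t]=\frac{\log n}\lambda.
$$
Take conditional expectations in (3) and let $\epsilon\to0$. The points $c_j$ no longer appear, and averaging over $H_t$ gives
$$
\mathbb E[f(z_t)]\le\mathbb E[U_t(z_t)]+\mathbb E[\Delta]+\frac{\log n}\lambda.
$$
Finally, (1) gives $\mathbb E[U_t(z_t)]=\mathbb E[U_t(x_t)]=\mathbb E[f(x_t)]+\frac\lambda2\mathbb E[\sigma_t^2(x_t)]$. ∎

**Proof of Theorems 1 and 2.** Apply Lemma A.2 to the first sum in (2), and Lemmas B.1 and A.1 to the second. For every $\lambda>0$,
$$
{\rm BCR}_T\le B_T+T\,\mathbb E[\Delta]+\frac{T\log n}\lambda+\frac\lambda2C_1Q\bar\gamma_{T/Q}.
$$
Taking the infimum over $\lambda$ yields
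$$
{\rm BCR}_T\le B_T+T\,\mathbb E[\Delta]+\sqrt{2C_1QT\bar\gamma_{T/Q}\log n}. \tag{4}
$$

If $\mathcal X$ is finite, cover it by singletons. Then $n=|\mathcal X|$ and $\Delta=0$, which proves Theorem 1.

Under Assumption 2.2, let $M=\max_j\sup_x|\partial_jf(x)|$. We bound its mean as in Takeno et al. (2023). For $w\ge0$,
$$
\Pr\big(M>b\sqrt{\log(ad)}+w\big)\le ad\,e^{-(\sqrt{\log(ad)}+w/b)^2}\le e^{-w^2/b^2},
$$
and integrating over $w$ gives $\mathbb E[M]\le L_0$. Since $\mathcal X$ is convex, $|f(x)-f(x')|\le M\|x-x'\|_1$. In particular $\sup|f|$ is integrable, as it is for finite $\mathcal X$, which justifies the expectations above.

Cut $[0,r]^d$ into $m^d$ equal cubes with $m=\lceil drL_0T\rceil$, and let the $P_j$ be their nonempty intersections with $\mathcal X$. Each has $\ell_1$-diameter at most $dr/m$. Thus $T\,\mathbb E[\Delta]\le TL_0dr/m\le1$ and $\log n\le d\log m$, and (4) proves Theorem 2. ∎

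## C Proof of Theorem 3

For $t\le T$, the input $z_t$ is a function of $\mathcal D_T$ and independent randomness. Therefore
$$
\mathbb E[f(z_t)]=\mathbb E[\mu(z_t;\mathcal D_T)]\le\mathbb E[\mu(\hat x_T;\mathcal D_T)]=\mathbb E[f(\hat x_T)].
$$
Summing over $t$ and applying Lemma A.2 gives
$$
T\,{\rm BSR}_T\le\sum_{t=1}^T\mathbb E[f^*-f(z_t)]\le B_T.\qquad∎
$$
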